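\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rank}{\mathrm{R}}
\newcommand{\Nm}{\mathrm{N}}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{\bfseries The real tensor rank of octonion multiplication\\ is at most 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor rank of an algebra counts the multiplications in the shortest
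bilinear algorithm for its product. For the real division algebra $\OO$ of
octonions the best upper bound has been $25$ (Jain, 2026), obtained by
certifying with a computer that an exact decomposition lies near a numerical
one. We prove
\[
  \rank_\R(T_\OO)\;\le\;24 .
\]
The algorithm is given in closed form. Its linear forms have integer
coefficients of absolute value at most $2$, its output coefficients lie in
$\Z[1/30]$, and it can be verified by hand from two identities for quaternions.
Sixteen of the products already yield five of the eight output coordinates. A
separate argument, with vector bundles on $\PP^3$, shows that this stage cannot
be shortened: the corresponding five-slice tensor $\sigma$ has
$\rank_\R(\sigma)=16$.
\end{abstract}

\section{Introduction}

To multiply in a real algebra $A$ by a bilinear algorithm is to write
$xy=\sum_{s=1}^r a_s(x)\,b_s(y)\,z_s$, with linear forms $a_s,b_s$ and fixed
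elements $z_s\in A$. The smallest possible $r$ is the rank $\rank_\R(T_A)$ of
the structure tensor of $A$ \cite{BCS}. It equals $3$ for the complex numbers
\cite{deGroote} and $8$ for the quaternions \cite{HowellLafon}. The octonions
$\OO$ \cite{Baez} are the one real normed division algebra whose rank has not
been determined.

Cariow and Cariowa gave algorithms for $\OO$ with $32$ products
\cite{Cariow2012} and then with $30$ \cite{Cariow}, and Fiduccia and Zalcstein
\cite{FiducciaZalcstein} showed that $15$ are necessary. Jain \cite{Jain}
recently improved both ends, to $18\le\rank_\R(T_\OO)\le25$. The upper bound
there is an existence statement: a certificate of some $2.6\times10^5$ rational
numbers places an exact decomposition close to a numerical one, and no formula
results. The subsequent algorithms of Lemley \cite{Lemley1,Lemley2} for
Cayley--Dickson algebras are aimed at large dimension; the count in
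\cite[Remark~2.2]{Lemley2} is $58$ for $\OO$. We lower the upper bound to
\[
  \rank_\R(T_\OO)\ \le\ 24
\]
by an explicit algorithm with rational coefficients
(Theorem~\ref{thm:upper}). We do not know whether $24$ is optimal.

An octonion product consists of four quaternion products. We evaluate two of
them together, with sixteen multiplications of the shape
$(\xi\pm\xi')(\eta\pm\eta')$. Sums of these give the two products. Their
differences, which come at no further cost, give symmetric bilinear forms in
the arguments of the other two, and the linear forms can be chosen so that each
of those two is then completed by only four multiplications. Letting one
multiplication serve several independent products is the idea of Pan's
trilinear aggregation \cite{Pan}. Writing a quaternion product as a commutative
part plus four corrections is the pattern of the eight-multiplication
algorithm \cite{HowellLafon}. What is new is a pair of identities
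(Lemma~\ref{lem:quaternion}) in which the commutative part needed by the second
is exactly what the first leaves over.

The first sixteen multiplications compute five coordinates of the product. Up
to a permutation of the factors, this is the tensor $\sigma$ of octonion
multiplication with the left factor confined to five dimensions. The
substitution and pencil argument of \cite{Jain} gives $\rank_\R(\sigma)\ge15$.
We show that $\rank_\R(\sigma)=16$ (Theorem~\ref{thm:five}), by letting
Strassen's three-slice test \cite{Strassen83}, in its form as a Koszul
flattening \cite{LO}, vary over a projective family of complex subspaces.
Neither proof relies on machine computation.

\subsection*{Notation and conventions}
A quaternion $u\in\HH$ has coordinates $u_0,\dots,u_3$ in the basis $1,i,j,k$.
We take $\OO=\HH\oplus\HH$ with the product
\[
  (a,b)(c,d)=(ac-\bar d\,b,\ da+b\,\bar c),
\]
and with the basis $e_0,\dots,e_7$ that lists the basis of the first summand
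and then that of the second. On either algebra $\langle\ ,\ \rangle$ is the
standard inner product and $\Nm(x)=\langle x,x\rangle$. Left multiplication by
$x\in\OO$ is written $L_x$. We use the standard identities \cite{Baez}
\begin{equation}\label{eq:clifford}
  \langle xy,z\rangle=\langle y,\bar xz\rangle=\langle x,z\bar y\rangle,
  \qquad
  L_{\bar x}L_y+L_{\bar y}L_x=2\langle x,y\rangle I .
\end{equation}
The tensor $T_\OO$ has slices $L_{e_0},\dots,L_{e_7}$, and $\sigma$ has slices
$L_{e_0},\dots,L_{e_4}$. On the complexification $\OO_\C$ the product and the
inner product are extended bilinearly, and the bar is the $\C$-linear extension
of octonion conjugation.

\section{The upper bound}

\begin{theorem}\label{thm:upper}
$\rank_\R(T_\OO)\le24$. More precisely, $T_\OO$ is a sum of $24$ rank-one
tensors with entries in $\Z[1/30]$.
\end{theorem}

The construction rests on two quaternion identities, which we state first.
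Define four linear forms on $\HH$ by
\[
  \begin{pmatrix}h_0(u)\\h_1(u)\\h_2(u)\\h_3(u)\end{pmatrix}
  =H\begin{pmatrix}u_0\\u_1\\u_2\\u_3\end{pmatrix},
  \qquad
  H=\begin{pmatrix}0&1&1&1\\-1&0&-1&1\\-1&1&0&-1\\-1&-1&1&0\end{pmatrix},
\]
so that $H^\top=-H$ and $H^\top H=3I$. For each $q\in\{0,1,2,3\}$ the two
linear forms $u_q$ and $h_q(u)$ give a skew and a symmetric bilinear form,
\[
  \phi_q(u,v)=u_q\,h_q(v)-h_q(u)\,v_q,\qquad
  \psi_q(u,v)=u_q\,v_q+h_q(u)\,h_q(v).
\]
We also need four bilinear forms of rank one:
\begin{align*}
  m_0(u,v)&=(u_0+u_1+u_2+u_3)(v_1+v_2+v_3-v_0), &
  m_1(u,v)&=(u_0+u_2)(v_3-v_0),\\
  m_2(u,v)&=(u_0+u_3)(v_1-v_0), &
  m_3(u,v)&=(u_0+u_1)(v_2-v_0).
\end{align*}
Sums over $q$ always run from $0$ to $3$.

\begin{lemma}\label{lem:quaternion}
For $u,v\in\HH$ and $p=1,2,3$, with all forms evaluated at $(u,v)$,
\begin{align}
  (u\bar v)_p&=\tfrac12\sum_q\phi_q-\phi_0-\phi_p,\label{eq:skew}\\
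  (\bar uv)_p&=\tfrac14\sum_q\psi_q-\psi_0-\psi_p+m_0-2m_p.\label{eq:sym}
\end{align}
\end{lemma}

Informally: the same four pairs of linear forms serve twice. Their skew
products give the imaginary part of $u\bar v$, and their symmetric products give
the imaginary part of $\bar uv$ up to four multiplications.

\begin{proof}
The cyclic shift $1\to2\to3\to1$ of the coordinates is an automorphism of
$\HH$, and it shifts the indices of $h_q$, $\phi_q$, $\psi_q$ and $m_q$ in the
same way. So it suffices to take $p=1$. Write $[kl]=u_kv_l-u_lv_k$. Then
\[
  (u\bar v)_1=-[01]-[23],\qquad (\bar uv)_1=[01]-[23].
\]
From the definition of $H$,
\begin{align*}
  \phi_0&=[01]+[02]+[03], & \phi_1&=[01]-[12]+[13],\\
  \phi_2&=[02]-[12]-[23], & \phi_3&=[03]+[13]-[23].
\end{align*}
Hence $\frac12(\phi_2+\phi_3-\phi_0-\phi_1)=-[01]-[23]$, which is
\eqref{eq:skew}. For \eqref{eq:sym}, add the three lines
\begin{align*}
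  (\bar uv)_1&=u_0v_1-u_1v_0-u_2v_3+u_3v_2,\\
  \psi_1&=\langle u,v\rangle+u_0v_2+u_2v_0-u_0v_3-u_3v_0-u_2v_3-u_3v_2,\\
  2m_1&=2u_0v_3+2u_2v_3-2u_2v_0-2u_0v_0 .
\end{align*}
The result is
\[
  (\bar uv)_1+\psi_1+2m_1
  =\langle u,v\rangle+u_0\,h_0(v)-h_0(u)\,v_0-2u_0v_0
  =\langle u,v\rangle+m_0-\psi_0,
\]
where the last step uses $m_0=(u_0+h_0(u))(h_0(v)-v_0)$. Finally, $H^\top H=3I$
gives $\sum_q\psi_q=4\langle u,v\rangle$.
\end{proof}

To obtain the real parts as well, we change the basis within each pair of
linear forms. Put
\[
  \beta_q(u)=2u_q+h_q(u),\qquad \gamma_q(u)=2h_q(u)-u_q .
\]

\begin{lemma}\label{lem:rotate}
For $u,v\in\HH$,
\begin{align*}
  \beta_q(u)\gamma_q(v)-\gamma_q(u)\beta_q(v)&=5\phi_q(u,v),\\
  \beta_q(u)\beta_q(v)+\gamma_q(u)\gamma_q(v)&=5\psi_q(u,v),\\
  \sum_q\big(\beta_q(u)\gamma_q(v)+\gamma_q(u)\beta_q(v)\big)&=8\langle u,v\rangle,\\
  \sum_q\big(\gamma_q(u)\gamma_q(v)-\beta_q(u)\beta_q(v)\big)&=6\langle u,v\rangle .
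\end{align*}
\end{lemma}

\begin{proof}
The first two identities follow on expanding. The forms $\beta_q$ and
$\gamma_q$ are the rows of $B=2I+H$ and $C=2H-I$. From $H^\top=-H$ and
$H^\top H=3I$ we get $B^\top C=4I+5H$, $B^\top B=7I$ and $C^\top C=13I$. Thus
$B^\top C+C^\top B=8I$ and $C^\top C-B^\top B=6I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given octonions $(a,b)$ and $(c,d)$, set
\[
  x=a,\qquad x'=-\bar b,\qquad y=\bar c,\qquad y'=\bar d,
\]
which only changes the signs of some coordinates. Then $(a,b)(c,d)=(F,\bar G)$,
where
\[
  F=x\,\bar y+y'\,\overline{x'},\qquad G=\bar x\,y'-\bar y\,x' .
\]
The quaternions $\bar y\,x'$ and $\overline{x'}\,y$ are conjugate, so for
$p=1,2,3$ the coordinates to be computed are
\begin{equation}\label{eq:targets}
\begin{aligned}
  F_0&=\langle x,y\rangle+\langle y',x'\rangle, &\qquad
  F_p&=(x\,\bar y)_p+(y'\,\overline{x'})_p,\\
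  G_0&=\langle x,y'\rangle-\langle x',y\rangle, &
  G_p&=(\bar x\,y')_p+(\overline{x'}\,y)_p .
\end{aligned}
\end{equation}

For each $q\in\{0,1,2,3\}$ form the six products
\begin{equation}\label{eq:products}
\begin{gathered}
  P_q^{\pm}=\big(\beta_q(x)\pm\gamma_q(x')\big)\big(\gamma_q(y)\pm\beta_q(y')\big),\\
  Q_q^{\pm}=\big(\gamma_q(x)\pm\beta_q(x')\big)\big(\beta_q(y)\pm\gamma_q(y')\big),\\
  m_q(x,y'),\qquad m_q(x',y),
\end{gathered}
\end{equation}
with the same sign in both factors of $P_q^\pm$ and of $Q_q^\pm$. Each of these
$24$ products multiplies a linear form in $(a,b)$ by a linear form in $(c,d)$.
All remaining steps are linear. Expanding gives
\begin{align*}
  \tfrac12(P_q^++P_q^-)&=\beta_q(x)\gamma_q(y)+\beta_q(y')\gamma_q(x'),\\
  \tfrac12(Q_q^++Q_q^-)&=\gamma_q(x)\beta_q(y)+\gamma_q(y')\beta_q(x'),\\
  \tfrac12(P_q^+-P_q^-)&=\beta_q(x)\beta_q(y')+\gamma_q(x')\gamma_q(y),\\
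  \tfrac12(Q_q^+-Q_q^-)&=\gamma_q(x)\gamma_q(y')+\beta_q(x')\beta_q(y).
\end{align*}
By the first two identities of Lemma~\ref{lem:rotate},
\begin{align*}
  \Phi_q&:=\tfrac1{10}\big(P_q^++P_q^--Q_q^+-Q_q^-\big)=\phi_q(x,y)+\phi_q(y',x'),\\
  \Psi_q&:=\tfrac1{10}\big(P_q^+-P_q^-+Q_q^+-Q_q^-\big)=\psi_q(x,y')+\psi_q(x',y).
\end{align*}
Put also $M_q=m_q(x,y')+m_q(x',y)$. The coordinates \eqref{eq:targets} are then
\begin{equation}\label{eq:output}
\begin{aligned}
  F_0&=\tfrac1{16}\sum_q\big(P_q^++P_q^-+Q_q^++Q_q^-\big),\\
  G_0&=\tfrac1{12}\sum_q\big(Q_q^+-Q_q^--P_q^++P_q^-\big),\\
  F_p&=\tfrac12\sum_q\Phi_q-\Phi_0-\Phi_p,\\
  G_p&=\tfrac14\sum_q\Psi_q-\Psi_0-\Psi_p+M_0-2M_p .
\end{aligned}
\end{equation}
Indeed, the first two lines follow from the last two identities of
Lemma~\ref{lem:rotate}. The third is the sum of \eqref{eq:skew} at $(x,y)$ and
at $(y',x')$, and the fourth is the sum of \eqref{eq:sym} at $(x,y')$ and at
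$(x',y)$. The only primes in the denominators are $2$, $3$ and $5$.
\end{proof}

The certification in \cite{Jain} could not have reached this value. It requires
the map that sums $r$ rank-one tensors to have a differential of rank $512$ at
a decomposition of $T_\OO$. Each term contributes a subspace of dimension at
most $22$ to the image of the differential. The triality algebra
$\mathfrak{so}(8)$ annihilates $T_\OO$ and acts faithfully, by skew matrices, on
each factor \cite{Baez}. Applying it term by term gives linear relations among
these subspaces. A nonzero element gives a nonzero relation, because a real
skew matrix with a spanning set of real eigenvectors is zero. The differential
therefore has rank at most $22r-28$, which for $r=24$ is $500$.

\begin{remark}
The formulas \eqref{eq:products} and \eqref{eq:output} never commute a
coordinate of the first argument past one of the second. They remain valid when
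the coordinates lie in any ring in which $30$ is invertible. In particular, a
product of two matrices with octonion entries reduces to $24$ products of real
matrices of the same formats. The bound $24$ also holds for the real Okubo
division algebra and for the para-octonions, whose structure tensors differ
from $T_\OO$ by invertible linear substitutions \cite[Remark~5]{Jain}.
\end{remark}

\section{The lower bound for five slices}

In \eqref{eq:output} the coordinates $F_0,\dots,F_3,G_0$ involve only the
sixteen products $P_q^\pm$ and $Q_q^\pm$. For octonions $y,z$ these are the
bilinear forms $\langle yz,e_k\rangle=\langle y,L_{e_k}\bar z\rangle$ with
$0\le k\le4$, so $\rank_\R(\sigma)\le16$. This count is exact.

\begin{theorem}\label{thm:five}
For every five-dimensional real subspace $V_\R\subset\OO$, the multiplication
map $V_\R\times\OO\to\OO$ has real rank at least $16$. In particular,
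$\rank_\R(\sigma)=16$.
\end{theorem}

Let $V\subset\OO_\C$ be the complexification of $V_\R$, and fix a decomposition
\begin{equation}\label{eq:decomp}
  \langle xy,z\rangle=\sum_{s=1}^r a_s(x)\,b_s(y)\,c_s(z)
  \qquad(x\in V,\ y,z\in\OO_\C)
\end{equation}
with nonzero real linear forms $a_s,b_s,c_s$. Since $L_x$ is invertible for real
$x\ne0$, the $b_s$ span $\OO_\C^*$, and so do the $c_s$. From
\eqref{eq:decomp} we shall build a complex of vector bundles of ranks $6$, $2r$
and $24$ on a projective plane, injective on the left and surjective on the
right. This forces $r\ge15$, and the classes of the bundles exclude equality.
The first lemma is where the absence of real zero divisors is used.

\begin{lemma}\label{lem:commute}
Let $U\subset V$ be a complex subspace and $g\colon U\to\OO_\C$ a nonzero linear
map. Suppose that $b_s\circ g=\lambda_s\,a_s|_U$ for all $s$, with
$\lambda_s\in\C$. Then
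\begin{equation}\label{eq:commute}
  u\,g(v)=v\,g(u)\qquad(u,v\in U),
\end{equation}
the map $g$ is injective, and $\dim U\le3$.
\end{lemma}

\begin{proof}
Each expression $a_s(u)\,b_s(g(v))=\lambda_sa_s(u)a_s(v)$ is symmetric in $u$
and $v$, so \eqref{eq:decomp} gives \eqref{eq:commute}.

Suppose $g(u)=0$ with $u\ne0$, and choose $v$ with $y=g(v)\ne0$. The symmetry
gives $a_s(u)b_s(y)=0$ for every $s$. Write $u=u'+\sqrt{-1}\,u''$ and
$y=y'+\sqrt{-1}\,y''$ with $u',u''\in V_\R$ and $y',y''\in\OO$. As the forms are
real, for each $s$ either $a_s$ kills both $u'$ and $u''$, or $b_s$ kills both
$y'$ and $y''$. So all four products $u'y'$, $u'y''$, $u''y'$, $u''y''$ vanish,
which is impossible in a division algebra.

Suppose $\dim U\ge4$. The radical of $U$ lies in the orthogonal complement of
$U$ in $V$, which has dimension at most $1$. Hence $U$ contains orthonormal
vectors $u_1,u_2,u_3$. Put $y_k=g(u_k)$. By \eqref{eq:commute},
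$y_k=L_{\bar u_1}L_{u_k}y_1$ and $u_2y_3=u_3y_2$, so
\[
  L_{u_2}L_{\bar u_1}L_{u_3}\,y_1=L_{u_3}L_{\bar u_1}L_{u_2}\,y_1 .
\]
By \eqref{eq:clifford} these two operators are invertible and are negatives of
each other. Thus $y_1=0$, contrary to injectivity.
\end{proof}

We next describe the family of subspaces. Let $E=\C^4$ carry a symplectic form
$\omega$. Identify $V$ with the hyperplane $\ker\omega\subset\Lambda^2E$ in such
a way that $\Nm$ becomes the Pfaffian. By \eqref{eq:clifford}, the maps $L_x$
and $L_{\bar x}$ make $\OO_\C\oplus\OO_\C$ a graded module over the Clifford
algebra of $V$. The even part of that algebra is the algebra of complex
$4\times4$ matrices, so a graded module is determined by its dimension
\cite[Ch.~I, \S\S4--5]{LawsonMichelsohn}. Ours is therefore two copies of
$E\oplus\Lambda^3E$. That is, after invertible linear changes in the second
argument and in the output, multiplication becomes
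\begin{equation}\label{eq:model}
  V\times(E\oplus E)\to\Lambda^3E\oplus\Lambda^3E,\qquad
  \big(x,(y^1,y^2)\big)\mapsto(x\wedge y^1,\ x\wedge y^2).
\end{equation}

A point $[f]\in\PP(E)=\PP^3$ determines the isotropic plane
$\ell=f\wedge f^{\perp}\subset V$, where $f^\perp$ is taken with respect to
$\omega$. Let $X\supset\ell$ be the three-dimensional orthogonal complement of
$\ell$ in $V$, and let $\cG\subset\Hom(X,\OO_\C)$ be the space of maps that
satisfy \eqref{eq:commute} on $X$. We regard $\ell$ and $X$ as vector bundles on
$\PP^3$, and write $t=[\cO(1)]$ in the Grothendieck ring. Recall that
$K(\PP^n)=\Z[t]/(t-1)^{n+1}$.

\begin{lemma}\label{lem:bundles}
The spaces $\cG$ form a vector bundle of rank $6$. In the model
\eqref{eq:model}, every $g\in\cG$ maps $\ell$ into $\C f\oplus\C f$. Moreover
$\det\ell\cong\cO(-2)$, and
\[
  [X^*]=4t-t^2,\qquad[\Lambda^2X^*]=4t-1,\qquad[\cG]=8-2t .
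\]
\end{lemma}

\begin{proof}
Choose a basis $f=f_1,f_2,f_3,f_4$ of $E$ with
$\omega=f_1^*\wedge f_4^*-f_2^*\wedge f_3^*$. Then $\ell$ is spanned by
$n_2=f_1\wedge f_2$ and $n_3=f_1\wedge f_3$, and $X$ is spanned by these and
$u=f_1\wedge f_4+f_2\wedge f_3$. Condition \eqref{eq:commute} applies separately
to the two components of $g$. Let $g'\colon X\to E$ be one of them, and write
$g'(u)=\sum_ky_kf_k$. Exterior multiplication by $u$ is an isomorphism
$E\to\Lambda^3E$, and the equations $u\wedge g'(n_k)=n_k\wedge g'(u)$ give
\[
  g'(n_2)=y_3f_1-y_4f_2,\qquad g'(n_3)=-y_2f_1-y_4f_3 .
\]
The remaining equation $n_2\wedge g'(n_3)=n_3\wedge g'(n_2)$ says that $y_4=0$.
So $\cG$ has constant rank $6$, and restriction to $\ell$ gives an exact
sequence
\[
  0\to\Hom\big(X/\ell,\cO(-1)\big)^{\oplus2}\to\cG
   \to\Hom\big(\ell,\cO(-1)\big)^{\oplus2}\to0 .
\]
In particular $[\cG]=2t^{-1}[X^*]$.

We have $\ell\cong(f^\perp/\C f)\otimes\cO(-1)$ and $E/f^\perp\cong\cO(1)$. Hence
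$[\ell]=(4-t-t^{-1})\,t^{-1}$ and $\det\ell\cong\cO(-2)$. The line bundle
$X/\ell$ carries a nondegenerate quadratic form, so it is trivial. Therefore
$[X]=4t^{-1}-t^{-2}$ and $\Lambda^2X^*\cong X\otimes\cO(2)$, and the three
formulas follow.
\end{proof}

No form $a_s$ vanishes on a fibre of $X$. Otherwise the nonzero real vector
representing it would lie in $\ell$ and have norm zero. Consequently
\[
  \cN=\bigoplus_{s=1}^r X^*\big/\big(\cO\cdot a_s|_X\big)
\]
is a vector bundle of rank $2r$. The other two factors of \eqref{eq:decomp}
define bundle maps
\[
  \mathsf b,\mathsf c\colon\Hom(X,\OO_\C)\to\cN,\qquad
  \mathsf b(g)=(b_s\circ g)_s,\qquad \mathsf c(g)=(c_s\circ g)_s .
\]

\begin{lemma}\label{lem:finite}
Each of $\mathsf b$ and $\mathsf c$ is injective on all but finitely many
fibres.
\end{lemma}

\begin{proof}
The pairs $([f],[g])$ with $g\ne0$ and $\mathsf b(g)=0$ form a closed subset of
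the projective bundle of lines in $\Hom(X,\OO_\C)$. If this set is infinite, it
contains an irreducible projective curve. Let $\Gamma$ be the normalization of
that curve, and let $\mathcal L$ be the dual of the tautological line bundle on
$\Gamma$. We then have a map $g\colon X\to\OO_\C\otimes\mathcal L$ over $\Gamma$.

By Lemma~\ref{lem:commute}, at every point $g$ is injective and belongs to
$\cG$. By Lemma~\ref{lem:bundles} it restricts to an isomorphism
$\ell\to\cO(-1)^{\oplus2}\otimes\mathcal L$. Taking determinants gives
$\deg\mathcal L=0$. Now $b_s\circ g=\lambda_s\,a_s|_X$ for sections $\lambda_s$
of $\mathcal L$, and these are not all zero because the $b_s$ span $\OO_\C^*$. A
line bundle of degree zero with a nonzero section is trivial. We may therefore
regard the $\lambda_s$ as constants.

Let $U$ be the space of all $u\in V$ for which some $y\in\OO_\C$ satisfies
$b_s(y)=\lambda_sa_s(u)$ for every $s$. This $y$ is unique, so it defines a
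linear map $\tilde g\colon U\to\OO_\C$. At every point of $\Gamma$ we have
$X\subset U$ and $g=\tilde g|_X$. Lemma~\ref{lem:commute} gives $\dim U\le3$, so
$X$ and $g$ are constant along $\Gamma$. Since $X$ determines $\ell$, and $\ell$
determines $[f]$, the curve is a single point. This is a contradiction.

For $\mathsf c$, write the left side of \eqref{eq:decomp} as
$\langle y,\bar xz\rangle$. The product $(x,z)\mapsto\bar xz$ has no real zero
divisors and obeys the same Clifford relations. These are the only properties
used in Lemmas~\ref{lem:commute} and~\ref{lem:bundles}, so the same proof
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Define
\[
  \mathsf c^*\colon\cN\to\Lambda^2X^*\otimes\OO_\C^*,\qquad
  (\xi_s)_s\mapsto\sum_s(a_s\wedge\xi_s)\otimes c_s .
\]
The form $\sum_sa_s\wedge\xi_s\wedge\eta_s$ is a perfect pairing of $\cN$ with
itself, with values in $\Lambda^3X^*$. The exterior product pairs
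$\Lambda^2X^*\otimes\OO_\C^*$ perfectly with $\Hom(X,\OO_\C)$, with values in the
same line bundle. For these pairings $\mathsf c^*$ is the transpose of
$\mathsf c$, so it is surjective wherever $\mathsf c$ is injective. By
\eqref{eq:decomp}, the value of $\mathsf c^*\mathsf b(g)$ on $u,v\in X$ and
$z\in\OO_\C$ is $\langle u\,g(v)-v\,g(u),z\rangle$. Thus $\mathsf c^*\mathsf b$
vanishes on $\cG$.

Choose a plane $\PP^2\subset\PP^3$ that avoids the finitely many exceptional
points of Lemma~\ref{lem:finite}. On this plane
\[
  \cG\xrightarrow{\ \mathsf b\ }\cN\xrightarrow{\ \mathsf c^*\ }
  \Lambda^2X^*\otimes\OO_\C^*
\]
is a complex whose first map is injective and whose second map is surjective on
every fibre. Comparing ranks gives $2r\ge6+24$. If $r=15$, the complex is a
short exact sequence, and Lemma~\ref{lem:bundles} gives
\[
  0=15\,(4t-t^2-1)-(8-2t)-8\,(4t-1)=-15\,(t-1)^2
\]
in $K(\PP^2)=\Z[t]/(t-1)^3$. This is false, so $r\ge16$.
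\end{proof}

In any decomposition of $T_\OO$ one can choose $V_\R$ on which three of the
first-factor forms vanish, so Theorem~\ref{thm:five} has
$\rank_\R(T_\OO)\ge19$ as a by-product. It does not decide whether the whole of
the algorithm \eqref{eq:products} is optimal.

\end{document}
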